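# The Duality Gap of Learnable Classes in Resilient Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Resilient constrained learning sets constraint levels at an equilibrium between the cost of relaxing them and the resulting gain in performance. Its theory assumes a convex perturbation function on one hypothesis class and uniform convergence on another. We ask whether a single class can have both properties, and how close it can come. For binary classification with non-atomic data, we show that no nontrivial class can. Every nontrivial class of VC dimension $d$ has problems with no resilient equilibrium, and problems with $m$ constraints whose duality gap is at least of order $\min\{1,m/d\}$ for normalized relaxation costs. An explicit class attains this order on all problems. Consequently, with $N$ samples per distribution, the worst-case error of the empirical dual value has order $(m/N)^{1/3}$ for the best choice of class. We also characterize the classes that never have a gap.

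## 1 Introduction

A model that faces several statistical requirements can rarely meet them all at their nominal levels. Hounie, Ribeiro and Chamon [1] proposed to let training choose the levels. Their *resilient equilibrium* relaxes each constraint until the marginal cost of relaxing it equals the marginal gain in the objective, and they compute it from an empirical Lagrangian dual. Two hypotheses support this construction. Convexity of the perturbation function gives strong duality and the existence of the equilibrium. Uniform convergence lets samples stand in for distributions. The first is imposed on a large function space and the second on the smaller class that is trained.

This division is common in constrained learning. For losses such as the error rate, convexity comes from Lyapunov's theorem, which applies to non-atomic data and decomposable function spaces [3, 5]. Passing to the trained class then costs an approximation constant [1–4]. Rahimi, Pougkakiotis and Kalogerias [6] point out that decomposability conflicts with generalization, and reconcile the two with growing kernel balls and distribution-dependent sample sizes. Other remedies return randomized predictors [7], derandomize them outside the class [8, 9], or augment the Lagrangian [10].

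Decomposability is only a sufficient condition, so these works do not say whether the division is necessary. A well-designed class of finite complexity might be strongly dual for all non-atomic data. Failing that, its gap might decay exponentially in its dimension, or a smooth relaxation cost might make the gap second order. Our first contribution excludes all three possibilities.

- **(C1)** We characterize the classes with no duality gap (Theorem 1). We prove that *every* nontrivial class of VC dimension $d$ has a worst-case gap of order at least $\min\{1,m/d\}$ (Theorem 2).

To our knowledge, no lower bound valid for all classes was known for non-atomic data. The next contribution shows that this one is sharp.

- **(C2)** A class of VC dimension $d$ has gap $O(m/d)$ on every problem, with no approximation assumption (Theorem 3). For the quadratic cost of [1], we find the optimal order in all parameters (Corollary 1).

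Small classes therefore have large gaps, while large classes overfit. The last contribution identifies the best balance.

- **(C3)** Optimized over all nontrivial classes, the worst-case error of the empirical dual value has order $(m/N)^{1/3}$ (Theorem 4).

## 2 Learning with Relaxed Constraints

Fix a non-atomic probability space $(\mathcal X,\mu)$, such as a Gaussian measure on $\mathbb R^n$. Let $\mathcal F$ be a nonempty class of measurable classifiers $f:\mathcal X\to\{\pm1\}$. This is the trained class, written $\mathcal F_\theta$ in [1]. It is *nontrivial* if two members differ on a set of positive measure.

An *instance* consists of nominal levels $c\in[0,1]^m$ and distributions $\mathcal D_0,\dots,\mathcal D_m$ on $\mathcal X\times\{\pm1\}$ whose feature marginals have densities with respect to $\mu$. The error rates are

$$R_i(f)=\mathbb E_{\mathcal D_i}\Big[\frac{1-yf(x)}2\Big]=\frac12-\frac12\int w_if\,d\mu,\qquad \|w_i\|_{L^1(\mu)}\le1. \tag{1}$$

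Every such $w_i$ occurs: use the label $\operatorname{sign}w_i$ on a part with density $|w_i|$, and give the remaining mass fair coin labels. Formula (1) extends to $p\in\operatorname{conv}\mathcal F$, where it is the error rate of a randomized classifier.

The perturbation function is
$$\mathsf P(u)=\inf\{R_0(f): f\in\mathcal F,\ R_i(f)\le c_i+u_i \text{ for } i=1,\dots,m\}.$$
For a differentiable relaxation cost $h$, a point $u^\star\in\mathbb R^m_+$ is a *resilient equilibrium* if $\nabla h(u^\star)\in-\partial\mathsf P(u^\star)$ [1, Def. 1]. This means that $u^\star$ minimizes $\mathsf P(u)+\nabla h(u^\star)^\top u$ over $\mathbb R^m_+$. We allow the following costs throughout.

**Assumption 1.** The cost $h:\mathbb R^m_+\to\mathbb R_+$ is continuous, convex, componentwise non-decreasing and invariant under permutations of the coordinates. The function $\psi(t)=h(t\mathbf 1)$ vanishes exactly at $t=0$.

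This covers $\alpha\|u\|_2^2$ and all the norms tested in [1]. Put $\Lambda=1+\psi(2)$. A family of costs is *normalized* if $\psi(1/8)$ and $\psi(2)$ stay between positive constants as $m$ varies. Examples are $\|u\|_2^2/m$ and $\|u\|_\infty$.

Minimizing over the relaxation turns the resilient problem of [1, Prop. 4] into
$$\mathsf P_{\rm R}=\inf_{f\in\mathcal F}J(f),\qquad J(f)=R_0(f)+h\big(([R_i(f)-c_i]_+)_{i=1}^m\big).$$
Its dual value is
$$\mathsf D_{\rm R}=\sup_{\lambda\in\mathbb R^m_+}\ \inf_{f\in\mathcal F,\,u\in\mathbb R^m_+}\Big\{R_0(f)+h(u)+\sum_{i=1}^m\lambda_i(R_i(f)-c_i-u_i)\Big\}=\inf_{p\in\operatorname{conv}\mathcal F}J(p). \tag{2}$$
For the last equality, note that the Lagrangian is affine in $f$, so $\mathcal F$ can be replaced by its convex hull. The resulting convex program satisfies Slater's condition at $u=2\cdot\mathbf 1$. Thus $\mathsf D_{\rm R}$ is also the value of the functional problem of [1] on the smallest convex class containing $\mathcal F$.

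We use two consequences of Assumption 1:
$$h(u)\ge\psi\Big(\frac1m\sum_{i=1}^m u_i\Big),\qquad |J(p)-J(q)|\le\Lambda\max_{0\le i\le m}|R_i(p)-R_i(q)|. \tag{3}$$
The first follows by averaging over permutations. The second follows from $h(u+\eta\mathbf 1)\le(1-\eta)h(u)+\eta\psi(2)$ for $u\in[0,1]^m$ and $\eta\in[0,1]$. It applies to any two risk vectors in $[0,1]^{m+1}$.

## 3 The Duality Gap of a Class

**Definition 1.** The *gap* $\Gamma(\mathcal F,h)$ is the supremum of $\mathsf P_{\rm R}-\mathsf D_{\rm R}$ over all instances.

The gap measures how much more the dual problem can promise than any member of the class delivers. If atoms were allowed, a single point on which two members disagree would create a constant gap. Non-atomic data is the setting in which zero gaps are possible.

### 3.1 Classes Without a Gap

**Theorem 1.** *The following are equivalent.*

1. *$\Gamma(\mathcal F,h)=0$ for some $m\ge1$ and some cost $h$.*
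2. *$\Gamma(\mathcal F,h)=0$ for every $m\ge1$ and every cost $h$.*
3. *The weak-$*$ closure of $\mathcal F$ in $L^\infty(\mu)$ is convex.*

See Appendix A for the proof. Strong duality with one constraint thus implies strong duality with any number of them. The third condition is weaker than decomposability. By Lyapunov's theorem it holds, for example, for the class of all $f$ with $\int f\,d\mu=0$.

### 3.2 Learnable Classes

A *cell* is a measurable set of positive measure. A classifier *realizes* the pattern $\sigma\in\{\pm1\}^n$ on disjoint cells $U_1,\dots,U_n$ if it equals $\sigma_j$ throughout $U_j$ for each $j$.

**Definition 2.** The *essential dimension* $d_\mu(\mathcal F)$ is the supremum of the numbers $n$ for which members of $\mathcal F$ realize all $2^n$ patterns on some $n$ disjoint cells.

The essential dimension is at most the VC dimension, and it is positive exactly when $\mathcal F$ is nontrivial. It is finite whenever uniform convergence holds at a rate independent of the instance, as the overfitting example in Appendix D shows.

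**Proposition 1.** *Let $1\le d_\mu(\mathcal F)<\infty$, $m=1$ and $h(u)=\alpha u^2$ with $\alpha>0$. There is an instance whose perturbation function is not convex and which has no resilient equilibrium.*

The main result measures the size of this failure.

**Theorem 2.** *If $d=d_\mu(\mathcal F)$ satisfies $1\le d<\infty$, then*
$$\Gamma(\mathcal F,h)\ \ge\ \min\Big\{\frac{\psi(1/8)}4,\ 2^{-20}\min\Big\{1,\frac md\Big\}\Big\}.$$

Both results are proved in Appendix B, with no attempt to optimize constants. The idea is that a small gap lets a classifier split about $m$ new cells while losing little accuracy on cells it already fits. Each split can be converted into a freely chosen label. Repeating this step fits random labels on more cells than dimension $d$ permits.

Theorem 2 also applies to $\mu$ conditioned on any cell where the class is nontrivial. The class of all histogram classifiers on a fixed partition has dimension one on a single bin, so its gap does not vanish as the partition is refined. Large dimension is therefore necessary for a small gap, but not sufficient.

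### 3.3 Classes That Attain the Bound

Let $s:\mathcal X\to[0,1)$ be a score that is uniformly distributed under $\mu$. Such a score exists because $\mu$ is non-atomic. Any score with a continuous law, for instance the output of a fixed network, can be brought to this form by its distribution function.

Let $\mathcal I_d$ consist of the classifiers that cut $[0,1)$ into at most $d$ half-open intervals and predict a constant sign when $s(x)$ lies in each one. Its VC dimension and essential dimension both equal $d$.

**Theorem 3.** $\ \Gamma(\mathcal I_d,h)\le 3\Lambda(m+1)/d$.

The proof is in Appendix C. Bounds based on the $L^1$ distance $\nu$ from the convex hull to the class [1, Ass. 4] cannot give this result. The hull of $\mathcal I_d$ contains the zero function, so $\nu\ge1$ for every $d$.

Theorems 2 and 3 match for normalized costs. For the quadratic cost we can also track the scale.

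**Corollary 1.** *Let $h(u)=\alpha\|u\|_2^2$ with $\alpha>0$ and $m\ge3$. Over nontrivial classes of VC dimension at most $d$, and up to universal constant factors,*
$$\inf_{\mathcal F}\Gamma(\mathcal F,h)\ \asymp\ \min\Big\{\alpha m,\ (1+\alpha m)\frac md\Big\}.$$

At the price of a logarithm, the upper bound extends to any architecture. Let $\mathcal G$ be a class of measurable predictors with arbitrary outputs. Let $\mathcal G^{[K]}$ consist of the predictors that cut the range of $s$ into at most $K$ half-open intervals and use one member of $\mathcal G$ on each.

**Proposition 2.** *For arbitrary labels and arbitrary measurable losses with values in $[0,1]$, every instance of the resilient problem over $\mathcal G^{[K]}$ has duality gap at most $\Lambda(m+1)(\lceil\log_2K\rceil+2)/K$.*

### 3.4 Relation to Classical Results

Gaps of order "constraints over components" are familiar for separable problems through the Shapley–Folkman lemma [11], which has been applied to multi-branch networks [12]. Theorem 2 shows that no other structure improves on this order.

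Replacing a mixture by a function with few cuts goes back to Hobby and Rice [13] and Stromquist and Woodall [14]. Such cuts are used in [15] to derandomize a mixture of three classifiers. To remain inside the class, we must also control the cuts inherited from the mixture. We do so by combining [13] with the digit-by-digit rounding of discrepancy theory [16].

The shrinking argument in Lemma 1 below is in the spirit of Adams and Nobel [17]. Pestov [18] studies a related dimension in which sets replace points. The proof of Theorem 1 uses a Frank–Wolfe step [19].

## 4 The Empirical Dual Problem

Let $\hat{\mathsf D}_{\rm R}$ be the value (2) computed from $N$ independent samples of each $\mathcal D_i$. This is the problem that the algorithm of [1] is designed to solve. We compare it with $\mathsf P_{\rm R}$, the best value available to a model in the class. Expectations are outer expectations if measurability fails.

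**Theorem 4.** *Let $N\ge m$.*

1. *For every nontrivial class, of finite or infinite dimension, some instance satisfies*
$$\mathbb E\big[\mathsf P_{\rm R}-\hat{\mathsf D}_{\rm R}\big]\ge\min\big\{\psi(1/8)/4,\ 2^{-20}(m/N)^{1/3}\big\}.$$
2. *For $\mathcal I_d$ with $d=\lceil m^{2/3}N^{1/3}\rceil$, every instance satisfies*
$$\mathbb E\big|\mathsf P_{\rm R}-\hat{\mathsf D}_{\rm R}\big|\le C\Lambda\,(m/N)^{1/3},$$
*where $C$ is universal.*

The proof is in Appendix D. The duality gap and overfitting both make the empirical dual optimistic, so they cannot cancel. No nontrivial parametrization, even one chosen in terms of $N$, achieves the usual rate $N^{-1/2}$ uniformly over instances.

## 5 Conclusion

A nontrivial class of classifiers cannot be both learnable and strongly dual on all non-atomic problems. For normalized costs, the best gap at dimension $d\ge m$ has order $m/d$, and the best accuracy of the empirical dual has order $(m/N)^{1/3}$. These are worst-case statements about the ordinary Lagrangian. Particular distributions may have no gap, and our upper bounds establish the existence of a good model without giving an efficient way to find it. It remains open whether standard neural architectures approach the optimal order.

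## Appendix A. Proof of Theorem 1

The function $J$ is weak-$*$ continuous, so statement 3 implies statement 2 by (2). Statement 2 clearly implies statement 1. Assume now that statement 1 holds.

**Two linear functionals.** We claim that for $p\in\operatorname{conv}\mathcal F$, $w,w'\in L^1(\mu)$ and $\epsilon>0$, some $g\in\mathcal F$ satisfies
$$\int w(g-p)\,d\mu\le\epsilon,\qquad\int w'(g-p)\,d\mu\le\epsilon. \tag{4}$$
We may assume that $w$ and $w'$ have norm at most one. For $t\in(0,1)$, take $w_0=-tw$, and take $w_i=-w'$ and $c_i=R_i(p)$ for $i\ge1$. Since there is no gap, some $g\in\mathcal F$ has $J(g)\le J(p)+t^2$. That is,
$$\frac t2\int w(g-p)\,d\mu+\psi\Big(\Big[\frac12\int w'(g-p)\,d\mu\Big]_+\Big)\le t^2 .$$
Hence the first integral is at most $2t$, and the $\psi$ term is at most $t+t^2$. Since $\psi$ is non-decreasing and positive away from zero, (4) holds for small $t$.

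**Finitely many functionals.** Let $v:\mathcal X\to\mathbb R^n$ satisfy $\int\|v\|_2\,d\mu\le1$, and put $\Phi g=\int vg\,d\mu$. Fix $p\in\operatorname{conv}\mathcal F$ and let $\rho=\inf_{f\in\mathcal F}\|\Phi f-\Phi p\|_2$.

Take $f\in\mathcal F$ and $\eta\in(0,1/2)$. Apply (4) at the point $f+\eta(p-f)$, with $w=\langle\Phi f-\Phi p,v\rangle$ and $w'=-\|v\|_2f$. Every $[-1,1]$-valued $g$ satisfies $w'(g-f)=\|v\|_2|g-f|$. The resulting $g\in\mathcal F$ therefore obeys
$$\langle\Phi f-\Phi p,\Phi g-\Phi f\rangle\le-\eta\|\Phi f-\Phi p\|_2^2+\epsilon,\qquad\|\Phi g-\Phi f\|_2\le2\eta+\epsilon .$$
Expand $\|\Phi g-\Phi p\|_2^2$, let $\epsilon\to0$, and take the infimum over $f$. This gives $\rho^2\le(1-2\eta)\rho^2+4\eta^2$, so $\rho^2\le2\eta$. As $\eta$ is arbitrary, $\rho=0$.

Thus the weak-$*$ closure of $\mathcal F$ contains $\operatorname{conv}\mathcal F$. It equals the closure of that convex set, and so is convex. ∎

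## Appendix B. Proofs of the Lower Bounds

A classifier $f$ *touches* a pattern $\sigma$ on disjoint cells $U_1,\dots,U_n$ if every $U_j\cap\{f=\sigma_j\}$ is a cell. It *splits* a cell if it takes both signs there with positive measure. A family of disjoint cells is *saturated* if every pattern touched by a member of $\mathcal F$ is realized by a member of $\mathcal F$.

**Lemma 1.** *Any finite family of disjoint cells can be saturated by shrinking its cells. A classifier that realized a pattern before shrinking still realizes it.*

*Proof.* If some $f\in\mathcal F$ touches a pattern $\sigma$ that is not realized, replace each $U_j$ by $U_j\cap\{f=\sigma_j\}$. Now $\sigma$ is realized, and all earlier realizations persist. The process stops after at most $2^n$ steps. ∎

### B.1 One constraint

Let $d=d_\mu(\mathcal F)$ with $1\le d<\infty$, and take cells $U_1,\dots,U_d$ on which all patterns are realized. Cut $U_d$ into two cells $A,B$ and saturate $(U_1,\dots,U_{d-1},A,B)$.

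By the definition of $d$, some pattern $\tau$ on these $d+1$ cells is not realized, and hence is not touched. All patterns whose last two entries agree are realized. After renaming, we may therefore assume $\tau_A=1$ and $\tau_B=-1$. Let $f_\pm\in\mathcal F$ realize $(\tau_1,\dots,\tau_{d-1},\pm1,\pm1)$.

Write $e_1,\dots,e_{d-1},e_A,e_B$ for the fractions of the cells on which a classifier disagrees with $\tau$. For each $f\in\mathcal F$, at least one of these fractions equals 1.

Given $a\in(0,1/d]$, consider the risks
$$R_0=\frac{1-ad}2+a(e_1+\dots+e_{d-1}+e_B),\qquad R_1=\frac{e_A+1-e_B}2 .$$
The first gives mass $a$ to each of $d$ cells, labelled by $\tau$, and fills the rest with coin flips. The second gives mass $1/2$ to each of $A$ and $B$, labelled $+1$. We drop the additive constant in $R_0$, which affects neither gaps nor equilibria.

The pair $(R_0,R_1)$ equals $(a,0)$ at $f_+$ and $(0,1)$ at $f_-$. Every $f\in\mathcal F$ satisfies
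$$R_0(f)\ge a\min\{1,\ 2(1-R_1(f))\}. \tag{5}$$
Indeed, if $e_A=1$ then $e_B=2(1-R_1)$. Otherwise one of the fractions appearing in $R_0$ equals 1.

**Proof of Proposition 1.** Take $c_1=0$ and $a=\min\{1/d,\alpha\}$. By (5), we have $\mathsf P(0)=a$, $\mathsf P(u)=0$ for $u\ge1$, and $\mathsf P(u)>a(1-u)$ for $0<u<1$. So $\mathsf P$ is not convex.

An equilibrium $u^\star$ must minimize $\mathsf P(u)+2\alpha u^\star u$ over $u\ge0$. If $0<u^\star<1$, one of $u=0$ and $u=1$ is strictly better. If $u^\star=0$, then $u=1$ is better. If $u^\star\ge1$, then $u=0$ is better, because $a<2\alpha$. ∎

**Proof of Theorem 2 for $m=1$.** Take $c_1=1/2$ and $a=\min\{1/d,\psi(1/8)\}$. The midpoint $p=(f_++f_-)/2$ has $J(p)=a/2$. If $R_1(f)\le5/8$, then (5) gives $J(f)\ge3a/4$. Otherwise $J(f)\ge\psi(1/8)\ge a$. Hence $\mathsf P_{\rm R}-J(p)\ge a/4$, which implies the bound. ∎

### B.2 Many constraints

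**Lemma 2.** *Let $m\ge2$, $1\le d=d_\mu(\mathcal F)<\infty$ and $\gamma=2^{-20}\min\{1,m/d\}$. There are distributions $\mathcal D_0,\dots,\mathcal D_m$ and a midpoint $p$ of two members of $\mathcal F$ such that:*

- *(a) $p=0$ almost surely under each of $\mathcal D_1,\dots,\mathcal D_m$;*
- *(b) $R_0(f)\ge R_0(p)$ for every $f\in\mathcal F$;*
- *(c) every $f\in\mathcal F$ satisfies $R_0(f)\ge R_0(p)+\gamma$ or $\frac1m\sum_{i=1}^m[R_i(f)-\frac12]_+\ge\frac18$.*

*Proof.* Suppose not. Put
$$k=\lfloor m/2\rfloor,\qquad T=\lceil1024\,d/k\rceil,\qquad L=Tk.$$
Since $m\le3k$, we have $T\le2^{12}\max\{1,d/m\}$, and so
$$4L\gamma\le k/64. \tag{6}$$

Choose a cell on which one member of $\mathcal F$ equals $+1$ and another equals $-1$. Cut it into cells $V_1,\dots,V_T$. For a family $\mathcal U$ of $n$ disjoint cells inside their union, define
$$\operatorname{Rad}(\mathcal U)=\mathbb E_\varepsilon\max\{\varepsilon^\top\sigma:\ \sigma\text{ is realized on }\mathcal U\},$$
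where $\varepsilon$ is uniform on $\{\pm1\}^n$.

For $t=0,\dots,T$, we construct a family of $n=tk$ cells inside $V_1\cup\dots\cup V_t$ with $\operatorname{Rad}\ge n/8$. The empty family starts the induction. Suppose $\mathcal U$ has been constructed for some $t<T$.

**Step 1: two saturations.** Append $V_{t+1}$ to $\mathcal U$ and saturate, obtaining a family $\mathcal A$. For $b=\pm1$, let
$$M_b(\varepsilon)=\max\{\varepsilon^\top\sigma:\ (\sigma,b)\text{ is realized on }\mathcal A\},\qquad M=\max\{M_{+1},M_{-1}\}.$$
Both maxima exist, because the two constant patterns are realized. A classifier that realizes $\sigma$ on $\mathcal U$ touches $(\sigma,b)$ on $\mathcal A$ for some $b$. By saturation, $\mathbb E_\varepsilon M\ge n/8$.

Cut the last cell of $\mathcal A$ into $k$ cells and saturate again. Call the result $\mathcal B=(U_1,\dots,U_n,W_1,\dots,W_k)$. Neither $\mathcal A$ nor $\mathcal B$ depends on $\varepsilon$.

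**Step 2: an objective with a tie.** Fix $\varepsilon$. Write $\bar f(U)$ for the $\mu$-average of $f$ on $U$, and put
$$S(f)=\sum_{j=1}^n\varepsilon_j\bar f(U_j).$$
Let $\sigma_j(f)=\varepsilon_j$ if $f$ takes that value with positive measure on $U_j$, and let $\sigma_j(f)=-\varepsilon_j$ otherwise. Then $S(f)\le\varepsilon^\top\sigma(f)$. If $f\in\mathcal F$ takes a value $b'$ with positive measure on some $W_i$, it touches $(\sigma(f),b')$ on $\mathcal A$. In that case $S(f)\le M_{b'}$.

Choose $b$ with $M_b=M$, and set $\delta=M_b-M_{-b}\in[0,2n]$. Let $z_i(f)=(1-b\bar f(W_i))/2$, which is the fraction of $W_i$ where $f=-b$. Define
$$z(f)=\frac1k\sum_{i=1}^kz_i(f),\qquad G(f)=S(f)+\delta z(f).$$
The preceding paragraph shows that, for $f\in\mathcal F$,
$$G(f)\le M\ \text{ if } z(f)=0,\qquad G(f)\le M-\delta(1-z(f))\ \text{ if } z(f)>0. \tag{7}$$
Take two members of $\mathcal F$ that attain $M_{+1}$ and $M_{-1}$ on $\mathcal A$. Both have $G=M$. Their midpoint $p$ has $G(p)=M$ and vanishes on every $W_i$.

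**Step 3: the instance.** In (1), take
$$w_0=\frac1{2L}\Big(\sum_{j=1}^n\varepsilon_j\frac{\mathbb 1_{U_j}}{\mu(U_j)}-\frac{b\delta}{2k}\sum_{i=1}^k\frac{\mathbb 1_{W_i}}{\mu(W_i)}\Big).$$
Its norm is at most $(n+\delta/2)/(2L)\le1$, and
$$R_0(f)-R_0(p)=\frac{M-G(f)}{4L}.$$
For each $W_i$, use two constraints with features drawn from $\mu$ conditioned on $W_i$, one for each constant label. Their risks are $z_i$ and $1-z_i$. If $m$ is odd, repeat one constraint.

Properties (a) and (b) hold, so (c) must fail. By (6), there is $F\in\mathcal F$ with
$$M-G(F)<\frac k{64},\qquad\sum_{i=1}^k\Big|z_i(F)-\frac12\Big|<\frac m8\le\frac{3k}8 .$$
An unsplit cell contributes $1/2$ to the sum, so $F$ splits more than $k/4$ of the cells $W_i$. Also $1/8<z(F)<7/8$. Now (7) gives $\delta<k/8$, and therefore
$$S(F)=G(F)-\delta z(F)>M-\frac k{64}-\frac{7k}{64}=M-\frac k8 .$$

**Step 4: splits become free labels.** For $\varepsilon'\in\{\pm1\}^k$, consider the pattern on $\mathcal B$ that equals

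- $\sigma(F)$ on the cells $U_j$,
- $\varepsilon'_i$ on each $W_i$ split by $F$, and
- the almost sure value of $F$ on each remaining $W_i$.

The classifier $F$ touches this pattern, so it is realized. Its inner product with $(\varepsilon,\varepsilon')$, averaged over $\varepsilon'$, is at least $S(F)+k/4\ge M+k/8$. Averaging over $\varepsilon$ gives $\operatorname{Rad}(\mathcal B)\ge(n+k)/8$. This completes the induction.

**Step 5: counting.** We now have $L\ge1024d$ cells with $\operatorname{Rad}\ge L/8$. The set $\Pi$ of realized patterns shatters no $d+1$ coordinates. Sauer's lemma gives $|\Pi|\le(eL/d)^d$, and Massart's lemma gives $\operatorname{Rad}\le\sqrt{2L\ln|\Pi|}$ [20, Ch. 3]. Together they imply $L/d\le128\ln(eL/d)$. This is false for $L/d\ge1024$, because $\ln(1024e)<8$ and $\ln(ex)/x$ decreases for $x\ge1$. ∎

**Proof of Theorem 2 for $m\ge2$.** Use Lemma 2 with all $c_i=1/2$. By (a), $J(p)=R_0(p)$. By (b), (c) and (3), every $f\in\mathcal F$ has $J(f)\ge J(p)+\min\{\gamma,\psi(1/8)\}$. Now apply (2). ∎

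## Appendix C. Proofs of the Upper Bounds

We use the Hobby–Rice theorem [13]: *for any $v_0,\dots,v_m\in L^1[0,1]$, there is a $\pm1$-valued step function $\chi$ with at most $m+1$ jumps such that $\int_0^1\chi v_i\,dt=0$ for all $i$.* Step functions are taken to be right-continuous. The score intervals used by a predictor are called its *pieces*.

**Lemma 3.** *Every member of $\mathcal G^{[K+r]}$ agrees with a member of $\mathcal G^{[K]}$ outside a set whose probability is at most $\eta=(r+m+1)/K$ under each of $\mathcal D_0,\dots,\mathcal D_m$.*

*Proof.* We may assume that $\eta<1$ and that there are $n>K$ pieces $I_1,\dots,I_n$. Maximize $\sum_j\beta_j$ over $\beta\in[0,1]^n$ subject to
$$\sum_j\beta_j\,\mathcal D_i(s\in I_j)\le\eta,\qquad i=0,\dots,m.$$
The point $\eta\mathbf 1$ is feasible and has value greater than $r+m+1$. An optimal vertex has at most $m+1$ fractional coordinates, so at least $r$ of its coordinates equal one. The corresponding pieces have total probability at most $\eta<1$ under every $\mathcal D_i$. Remove them, and extend the remaining pieces to cover the holes. ∎

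### C.1 Proof of Theorem 3

By (2) and (3), it suffices to treat convex combinations $p$ of members of $\mathcal I_d$ with dyadic weights. Write $p=2q(s)-1$. Then $q$ is a step function with values in $2^{-l}\mathbb Z\cap[0,1]$ for some $l$, and its total variation is at most $d-1$. By the Radon–Nikodym theorem, $R_i(p)$ equals a constant plus $\int_0^1v_iq\,dt$, where neither the constant nor $v_i\in L^1$ depends on $q$.

Suppose $l\ge1$, and let $O$ be the set where $2^lq$ is odd. Apply the Hobby–Rice theorem to the functions $v_i\mathbb 1_O$, and put
$$q_\pm=q\pm2^{-l}\chi\mathbb 1_O .$$
Both functions take values in $2^{-(l-1)}\mathbb Z\cap[0,1]$ and have the same risks as $q$.

At a given point, let $\Delta$ be the jump of $2^lq$ and $\Delta'$ the jump of $\chi\mathbb 1_O$. The absolute jumps of $2^lq_+$ and $2^lq_-$ there have average
$$\tfrac12\big(|\Delta+\Delta'|+|\Delta-\Delta'|\big)=\max\{|\Delta|,|\Delta'|\}.$$
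Where $\chi$ does not jump, $|\Delta'|\le1$, and $\Delta'\ne0$ only if $\Delta$ is odd. The maximum then equals $|\Delta|$. At each jump of $\chi$, it is at most $|\Delta|+2$. So one of $q_\pm$ has total variation at most that of $q$ plus $2(m+1)2^{-l}$.

Repeat this step until $l=0$. The variation increases by at most $2(m+1)$ in total. We obtain a member of $\mathcal I_{d+2(m+1)}$ with exactly the risks of $p$. Apply Lemma 3, with $\mathcal G$ consisting of the two constant classifiers. It yields a member of $\mathcal I_d$ whose risks are within $3(m+1)/d$ of those of $p$. Inequality (3) finishes the proof. ∎

### C.2 Proof of Corollary 1

A near-minimizer of $R_0$ shows that $\Gamma\le\psi(1)=\alpha m$ for every class. Together with Theorem 3 and $\Lambda=1+4\alpha m$, this gives the upper bound. When $\alpha m\le1$, Theorem 2 gives the lower bound.

When $\alpha m>1$, apply Lemma 2 with $m'=\lceil m/2\rceil\ge2$ constraints, each at level $1/2$. Its constant satisfies $\gamma\ge2^{-20}\min\{1,m'/d\}$. Give the remaining $\lfloor m/2\rfloor$ constraints risk $\frac14+\frac12R_0$ and level zero.

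For $f\in\mathcal F$, every term of $J(f)$ is at least its value at $p$. Under the first alternative in (c), the added constraints increase $J$ by at least $\alpha\lfloor m/2\rfloor\gamma/4$. Under the second, the original constraints increase it by at least $\alpha m'/64$. Both quantities are at least a universal multiple of $\alpha m\min\{1,m/d\}$. ∎

### C.3 Proof of Proposition 2

Identity (2) holds with the convex hull of the risk vectors in place of $\operatorname{conv}\mathcal F$. By Carathéodory's theorem, a point of that hull is a mixture of at most $m+2$ members of $\mathcal G^{[K]}$.

Let $l=\lceil\log_2K\rceil$. Round all but one of the weights down to multiples of $2^{-l}$, and add the remainder to the last weight. Each risk changes by at most $(m+1)/K$. The mixture is now the uniform average of a list of $2^l$ predictors.

Arrange the list in pairs $(f_j,g_j)$, and write $\ell_i$ for the losses. Each signed measure
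$$I\mapsto\sum_j\mathbb E_{\mathcal D_i}\big[(\ell_i(f_j(x),y)-\ell_i(g_j(x),y))\,\mathbb 1\{s(x)\in I\}\big]$$
has a density on $[0,1)$. Let $\chi$ be given by the Hobby–Rice theorem for these $m+1$ densities. Replace each pair by the predictor that uses $f_j$ where $\chi(s)=1$ and $g_j$ elsewhere. The list is halved and its average risks are unchanged. The same holds with $-\chi$ in place of $\chi$.

Each old breakpoint that is not a jump of $\chi$ is retained under exactly one of the two signs. For one sign, the average number of pieces in the list therefore grows by at most $m+1$. After $l$ halvings, we have one predictor with at most $K+l(m+1)$ pieces. Lemma 3 returns it to $\mathcal G^{[K]}$ and changes each risk by at most $(l+1)(m+1)/K$. Add the rounding error and apply (3). ∎

## Appendix D. Proof of Theorem 4

Let $d_0=\lceil m^{2/3}N^{1/3}\rceil$, so that $m\le d_0\le N$. Hats denote empirical quantities. The argument for (2) gives $\hat{\mathsf D}_{\rm R}=\inf_{p\in\operatorname{conv}\mathcal F}\hat J(p)$.

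**Lower bound when $d_\mu(\mathcal F)<d_0$.** Use the instance and midpoint $p$ from the proof of Theorem 2. In both cases of that proof, all levels equal $1/2$ and $p$ vanishes almost surely under the constraint distributions. Hence $\hat R_i(p)=1/2$ almost surely for $i\ge1$, and
$$\mathbb E\big[\mathsf P_{\rm R}-\hat{\mathsf D}_{\rm R}\big]\ge\mathsf P_{\rm R}-\mathbb E\hat R_0(p)=\mathsf P_{\rm R}-J(p).$$
The right side is at least the bound of Theorem 2. The claim follows because $\min\{1,m/d_\mu(\mathcal F)\}\ge(m/N)^{1/3}$.

**Lower bound when $d_\mu(\mathcal F)\ge d_0$.** Take $d_0$ cells on which all patterns are realized. Let $\mathcal D_0$ give them equal mass and use fair coin labels. Set $c=\mathbf 1$, so that the constraints are vacuous and $\mathsf P_{\rm R}=1/2$. If $Y_j$ is the sum of the sampled labels in cell $j$, then
$$\hat{\mathsf D}_{\rm R}\le\frac12-\frac1{2N}\sum_{j=1}^{d_0}|Y_j| .$$
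With $\kappa=N/d_0\ge1$, we have $\mathbb EY_j^2=\kappa$ and $\mathbb EY_j^4\le\kappa+3\kappa^2\le4\kappa^2$. Hölder's inequality gives
$$\mathbb E|Y_j|\ge\frac{(\mathbb EY_j^2)^{3/2}}{(\mathbb EY_j^4)^{1/2}}\ge\frac{\sqrt\kappa}2 .$$
Therefore $\mathbb E[\mathsf P_{\rm R}-\hat{\mathsf D}_{\rm R}]\ge\frac14\sqrt{d_0/N}\ge\frac14(m/N)^{1/3}$.

**Upper bound.** For $\mathcal F=\mathcal I_{d_0}$, let $\xi_i=\sup_{f\in\mathcal F}|\hat R_i(f)-R_i(f)|$. The chaining bound for VC classes states that $\mathbb E\xi_i\le C_0\sqrt{d_0/N}$ for a universal $C_0$ [21, Chs. 3–4]. By the bounded differences inequality, $\xi_i-\mathbb E\xi_i$ is sub-Gaussian with variance proxy $1/(4N)$. Hence
$$\mathbb E\max_i\xi_i\le C_0\sqrt{d_0/N}+\sqrt{\ln(m+1)/(2N)} .$$
The same deviations bound those on $\operatorname{conv}\mathcal F$. By (3) and Theorem 3,
$$\big|\mathsf P_{\rm R}-\hat{\mathsf D}_{\rm R}\big|\le\Lambda\Big(\frac{3(m+1)}{d_0}+\max_i\xi_i\Big).$$
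Since $\ln(m+1)\le d_0$ and $m^{2/3}N^{1/3}\le d_0\le2m^{2/3}N^{1/3}$, the expectation of the right side is at most a universal multiple of $\Lambda(m/N)^{1/3}$. ∎
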